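# Minimax Dynamic Regret for Differentially Private Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax dynamic regret of differentially private online convex optimization against an oblivious adversary, up to logarithmic factors, in every fixed dimension. For Lipschitz convex losses in $\mathbb R^d$, we give an $\epsilon$-differentially private algorithm whose expected regret against every comparator sequence of path length $P$ is at most $8\sqrt{T(1+P)}+O\big((1+P)d^4\log^{9/2}T/\epsilon\big)$. The algorithm does not know $P$. The first term is the optimal non-private rate, so the cost of privacy is additive. We also prove a lower bound of order $\min\{T,\sqrt{T(1+P)}+(1+P)d/\epsilon\}$. For linear losses, a simpler algorithm matches it up to logarithmic factors in all dimensions. Our method releases the linear part of the losses with correlated noise, and offsets the error caused by this noise with curvature that it extracts privately from the same losses.

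## I. Introduction

This paper studies private online learning in a changing environment. A learner publishes a decision in each of $T$ rounds and then receives a convex loss that represents the data of one individual. The published sequence must be differentially private (DP). Since the best decision may drift, we measure performance by the dynamic regret [1], which compares the learner with an arbitrary sequence of decisions. Without privacy, the minimax dynamic regret against sequences of path length $P$ is $\Theta(\sqrt{T(1+P)})$ [2].

For a fixed comparator in fixed dimension, privacy was recently shown to cost only an additive $\tilde O(1/\epsilon)$ [3]. The corresponding question for a moving comparator presents two difficulties.

(i) Restarting a static algorithm is not enough. If the static regret over $m$ rounds is $\sqrt m+K$, then restarts give the bound $T/\sqrt m+TK/m+mP$. For $P\ge1$, its minimum has order $T^{2/3}P^{1/3}+\sqrt{TPK}$, which is suboptimal even without privacy.

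(ii) A method that attains $\sqrt{T(1+P)}$ has to keep reacting to new gradients, so it also keeps reacting to the privacy noise. When the losses have kinks, this noise has a first-order cost in every round. The usual analysis then multiplies the regret by a power of $1/\epsilon$.

### A. Contributions

We show that privacy has an additive cost for dynamic regret, with no smoothness or growth assumption (Theorem IV.5). In particular, the optimal non-private rate is retained whenever $\epsilon\ge d^4\log^{9/2}T\cdot\sqrt{(1+P)/T}$. A lower bound (Theorem IV.6) shows that the dependence on $T$, $P$ and $\epsilon$ is optimal up to the logarithmic factor in the privacy term. For linear losses, we also obtain the optimal dependence on $d$ (Corollary IV.7).

The main observation is that noise is harmful only where a loss bends. Wherever it bends, the loss has a lower bound of the form "affine function plus $|\ell|$", with $\ell$ affine. We call $|\ell|$ a *ridge*. Adding ridges to the learner's regularizer raises a potential by more than the noise has cost. Privacy forces us to add them late, after both the learner and the comparator have moved. We control this delay with a reserve of ridges that always stays small.

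### B. Related Work

To our knowledge, no earlier private algorithm attains the optimal path-length regret for general convex losses. Table I lists the closest results.

*1) Private online convex optimization:* The problem was introduced in [4], and tree-based algorithms were developed in [5], [6]. Agarwal and Singh [7] obtained an additive privacy cost for linear losses. For convex losses, lazy algorithms give a privacy term that grows as $T^{1/3}$ [8], and [3] removes this growth in fixed dimension. All these results concern a fixed comparator. Adaptive adversaries are known to be much stronger than oblivious ones when $\epsilon$ is small [9].

*2) Dynamic regret under privacy:* Saha, Raman and Asi [10] study finitely many experts and comparators with $S$ switches. Their privacy term for oblivious adversaries grows as $ST^{1/3}$. Zhang, Zhu, Fay and Johansson [11] bound the regret against per-round minimizers in a federated model. They assume smoothness and a condition of quasi-strong-convexity type, and they measure drift by squared distances to a fixed solution set.

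*3) Tools:* We use the tree mechanism [12], [13], with the padding of [7] that gives all its errors the same law. Our potential follows a virtual state from which the time-varying noise has been removed, as in the analyses of correlated noise in [11], [14]. The regularizer is updated like a work function [15]. Averaging its perturbed minimizers is related to the functional Steiner point [16] and to stochastic smoothing [17]. A different way to make a regularized leader forget appears in [18]. Curvature is also used to offset perturbations in bandit optimization [19]. Our reserve combines private stream partitioning [20], private centerpoints [21], and a determinant argument of the kind used in [22].

**Table I.** Regret against oblivious adversaries, omitting constants and logarithmic factors.

| Work | Privacy | Losses | Comparator | Regret |
|---|---|---|---|---|
| [2] | none | convex | path length $P$ | $\sqrt{T(1+P)}$ |
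| [6] | $(\epsilon,\delta)$ | convex | fixed | $d^{1/4}\sqrt{T/\epsilon}$ |
| [8] | $(\epsilon,\delta)$ | convex | fixed | $\sqrt T+\sqrt d\,T^{1/3}\epsilon^{-2/3}$ |
| [3] | $\epsilon$ | Lipschitz | fixed | $d^2\sqrt T+d^5/\epsilon$ |
| [10] | $(\epsilon,\delta)$ | experts | $S$ switches | $\sqrt{ST}+ST^{1/3}\epsilon^{-2/3}$ |
| Theorem IV.5 | $\epsilon$ | convex | path length $P$ | $\sqrt{T(1+P)}+(1+P)d^4/\epsilon$ |
| Corollary IV.7 | $\epsilon$ | linear | path length $P$ | $\sqrt{T(1+P)}+(1+P)d/\epsilon$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|h\|_M=(h^\top Mh)^{1/2}$, $[n]=\{1,\dots,n\}$ and $s_\pm=\max\{\pm s,0\}$. The slope of an affine function $\ell$ is $\nabla\ell$. The law $\mathrm{Lap}_d(b)$ on $\mathbb R^d$ has density proportional to $e^{-\|p\|/b}$. Under this law $\|p\|$ is Gamma distributed, so
$$\mathbb E\|p\|=db,\qquad \mathbb E e^{\|p\|/(2b)}=2^d.\tag{1}$$
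Throughout, $T\ge2$, $\epsilon\in(0,1]$ and $H=\lfloor\log_2T\rfloor+1$. Thus $2\le H\le T<2^H$.

## II. Problem Formulation

**Online convex optimization.** Let $\mathcal X$ be a nonempty compact convex subset of the unit ball of $\mathbb R^d$. The losses $f_1,\dots,f_T:\mathcal X\to\mathbb R$ are convex and are fixed before the game. Each comes with a measurable subgradient map $\nabla f_t$ of norm at most $1$. Other radii and Lipschitz constants follow by scaling.

In round $t$, the learner publishes $x_t\in\mathcal X$ and then observes $f_t$. For a sequence $u=(u_1,\dots,u_T)$ in $\mathcal X$, which may depend on all the losses, define
$$\operatorname{Regret}(u)=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.$$
The sum inside the expectation never exceeds $2T$.

**Privacy model.** An observer sees every published decision. Two loss sequences are neighbors if they differ in one round.

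**Definition II.1.** A learner is $(\epsilon,\delta)$-DP if, for all neighbors $f,f'$ and all measurable sets $O$,
$$\Pr\nolimits_f[(x_1,\dots,x_T)\in O]\le e^\epsilon\Pr\nolimits_{f'}[(x_1,\dots,x_T)\in O]+\delta .$$
It is $\epsilon$-DP if this holds with $\delta=0$.

## III. Algorithm

We first describe the learner and then the two private mechanisms that it calls.

### A. Proposed Algorithm

Set $\epsilon_0=\epsilon/6$ and
$$\kappa=\frac{20dH^2}{\epsilon_0},\quad k=\Big\lceil\frac{14dH}{\epsilon_0}\Big\rceil,\quad n=5dH,\quad \rho=9d\sqrt H,\quad \gamma=4^{-H},$$
$$\lambda=10^4d\rho\kappa,\qquad \Lambda_0=2(d+H)\lambda .$$
Here $\kappa$ will bound the noise, $k$ is the weight of a ridge, and $n$ will bound the size of a reserve. Since $kH\le\kappa$, we have
$$k+2\kappa\le\lambda,\qquad \max\{kHn,\ 2\kappa,\ \rho\}\le\Lambda_0 .\tag{2}$$

The algorithm takes an inverse step size $\Lambda\ge\Lambda_0$. For a continuous convex function $\psi$ on $\mathcal X$, let
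$$\phi_\psi(q)=\min_{x\in\mathcal X}\Big\{\psi(x)+\langle q,x\rangle+\frac\Lambda2\|x\|^2\Big\},$$
and let $X_\psi(q)$ be the unique minimizer. By strong convexity, $X_\psi$ is $(1/\Lambda)$-Lipschitz. With $p\sim\mathrm{Lap}_d(\lambda)$, define the *potential*, the *mean* and the *width* by
$$\Phi_\psi(\theta)=\mathbb E_p\,\phi_\psi(\theta+p),\qquad \mu_\psi(\theta)=\mathbb E_p\,X_\psi(\theta+p),$$
$$w_{\psi,\theta}(h)=\mathbb E_p\big|\langle h,X_\psi(\theta+p)-\mu_\psi(\theta)\rangle\big|.$$
The vector $p$ is only an integration variable. The width is a seminorm in $h$. It satisfies $w_{\psi,\theta}(h)\le\|h\|$, because a mean absolute deviation is at most the standard deviation.

---

**Algorithm 1**

Start with $\psi=0$. For each level $j\in[H]$, create an empty *reserve* $\mathcal R_j$ of affine functions, and open an empty *batch* $\mathcal B_j$ of rounds. Start two independent tree mechanisms, with initial outputs $\hat\theta_0$ and $\tilde\theta_0$. For $t=1,\dots,T$:

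1. **Commit.** While there are $j$ and $\ell\in\mathcal R_j$ with $w_{\psi,\hat\theta_{t-1}}(\nabla\ell)\ge2^{-j}/\rho$, remove $\ell$ from $\mathcal R_j$ and replace $\psi$ by $\psi+k|\ell|$. When the loop ends, write $\mu_t=\mu_\psi$ and $w_t=w_{\psi,\hat\theta_{t-1}}$.

2. **Play** $x_t=\mu_t(\tilde\theta_{t-1})$ and observe $f_t$.

3. **Build a lower bound.** Let $y_t=\mu_t(\hat\theta_{t-1})$, and let $A_t(x)=f_t(y_t)+\langle\nabla f_t(y_t),x-y_t\rangle$ be the tangent at $y_t$. Let $y_t'$ maximize $f_t-A_t$ over the compact set
$$\mathcal Y_t=\{\mu_t(\theta):\|\theta-\hat\theta_{t-1}\|\le2\kappa\},$$
and let $A_t'$ be the tangent at $y_t'$. Put
$$M_t=\tfrac12(A_t'+A_t),\quad \ell_t=\tfrac12(A_t'-A_t),\quad g_t=\nabla M_t,\quad h_t=\nabla\ell_t.$$

4. **Release the linear part.** Give $g_t$ to both trees, and receive $\hat\theta_t$ and $\tilde\theta_t$.

5. **Store the ridge.** If $2^{-j}<w_t(h_t)\le2^{1-j}$ for some $j\in[H]$, add $t$ to $\mathcal B_j$. Then run the procedure of Section III-C at every level.

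6. **Forget.** Replace $\psi$ by
$$\psi^+(x)=\min_{y\in\mathcal X}\big\{\psi(y)+\langle\hat\theta_t,y-x\rangle+3\Lambda\|x-y\|\big\}.\tag{3}$$

---

All ties are broken by fixed measurable rules. Steps 1 and 6 keep $\psi$ convex and continuous. Step 3 gives $\|g_t\|,\|h_t\|\le1$ and
$$f_t\ge\max\{A_t,A_t'\}=M_t+|\ell_t|,\qquad \ell_t(y_t)\le0\le\ell_t(y_t').\tag{4}$$
In particular, $\ell_t$ vanishes somewhere in $\mathcal X$, so $|\ell_t(0)|\le1$.

### B. Adding Correlated Noise With Two Trees

A tree mechanism estimates the prefix sums $\theta_t=g_1+\dots+g_t$, with $\theta_0=0$. When a dyadic interval $I\subseteq[T]$ ends, it releases $\sum_{s\in I}g_s$ plus an independent $\mathrm{Lap}_d(2H/\epsilon_0)$ vector. Each round belongs to at most $H$ such intervals.

The binary expansion of $t$ writes $[t]$ as a disjoint union of at most $H$ dyadic intervals. To estimate $\theta_t$, the mechanism adds their releases and pads the result with fresh noise vectors until it contains exactly $H$ of them. The errors are correlated over time, but they all have the same law $\nu$, including at $t=0$. By (1) and Markov's inequality,
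$$\Pr\nolimits_{z\sim\nu}[\|z\|>\kappa]\le2^{dH}e^{-5dH}\le T^{-4}.\tag{5}$$

The first tree drives all updates. The outputs of the second are used only in Step 2, so its noise is independent of the rest of the run.

### C. Releasing Ridges

Each batch draws a hidden $\zeta\sim\mathrm{Lap}_1(2/\epsilon_0)$ when it opens. In each round it draws a fresh $\zeta'\sim\mathrm{Lap}_1(4/\epsilon_0)$, and it closes if
$$|\mathcal B_j|+\zeta'\ge34dk+\zeta .$$

Let $\mathcal N$ be the set of affine functions whose slope lies in a fixed $\gamma$-net of the unit ball and whose value at $0$ lies in a fixed $\gamma$-net of $[-1,1]$. We take each net inside the set it covers, with $|\mathcal N|\le(3/\gamma)^{d+1}\le e^{4dH}$. When $\mathcal B_j$ closes, define
$$V=\gamma^2I+\sum_{\ell\in\mathcal R_j}\nabla\ell\,\nabla\ell^\top,\qquad \mathcal C=\{\ell\in\mathcal N:\|\nabla\ell\|_{V^{-1}}\ge1\},$$
$$\operatorname{depth}(\ell)=\min_{x\in\mathcal X}\#\{s\in\mathcal B_j:|\ell(x)|\le|\ell_s(x)|+2\gamma\}.$$
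If $\mathcal C\ne\emptyset$, draw $\ell\in\mathcal C$ with probability proportional to $\exp(\epsilon_0\operatorname{depth}(\ell)/2)$ and add it to $\mathcal R_j$. In either case, open a new empty batch at level $j$.

A large depth means that the released ridge is dominated at every point by many ridges of the batch. Membership in $\mathcal C$ means that its slope is not already well represented in the reserve.

## IV. Analysis

We first analyze Algorithm 1 for a fixed $\Lambda$ and then remove the need to tune it.

### A. Preliminaries

The following lemma collects the properties of the potential and the width that we use.

**Lemma IV.1.** Let $\psi$ be continuous and convex, and let $\Lambda\ge\Lambda_0$. Suppose that $\|\vartheta-\hat\theta\|\le2\kappa$, and put $\alpha=4\kappa/\lambda=1/(2500d\rho)$.

(a) For every $g$, $\ \Phi_\psi(\vartheta+g)\ge\Phi_\psi(\vartheta)+\langle g,\mu_\psi(\vartheta)\rangle-\|g\|^2/(2\Lambda)$.

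(b) For every $h$, $\ |\langle h,\mu_\psi(\vartheta)-\mu_\psi(\hat\theta)\rangle|\le\alpha\,w_{\psi,\hat\theta}(h)$.

(c) For every affine $\ell$ with $\|\nabla\ell\|\le1$, $\ \Phi_{\psi+k|\ell|}(\vartheta)\ge\Phi_\psi(\vartheta)+\frac k{11}w_{\psi,\hat\theta}(\nabla\ell)$.

(d) If $\psi^+$ is given by (3) with $\hat\theta_t=\hat\theta$, then $\Phi_{\psi^+}(\vartheta)\ge\Phi_\psi(\vartheta)-\Lambda/T$.

*Proof.* See Appendix A.

The same width appears in (b), which bounds the effect of noise, and in (c), which bounds the gain from a ridge. This is what allows the gain to cover the cost.

### B. Privacy-Utility Analysis

**Lemma IV.2.** Algorithm 1 is $\epsilon$-DP.

*Proof.* See Appendix B.

The widths $w_t$ may change arbitrarily while a batch fills. The next lemma shows that each batch still yields a deep ridge, and that few ridges are ever waiting.

**Lemma IV.3.** Suppose that $T\ge\rho$. Every reserve always has at most $n-1$ elements. Moreover, there is an event $\mathcal G$ of probability at least $1-3T^{-2}$, determined by the randomness outside the second tree, on which:

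(i) $\|\hat\theta_t-\theta_t\|\le\kappa$ for $0\le t\le T$;

(ii) every batch contains at most $36dk$ rounds;

(iii) every batch that closes releases a function of depth at least $k$.

*Proof.* See Appendix C.

**Lemma IV.4.** For every $\Lambda\ge\Lambda_0$ and every comparator sequence, Algorithm 1 satisfies
$$\operatorname{Regret}(u)\le5\Lambda(1+P)+\frac T{2\Lambda}.$$

*Proof.* See Appendix D.

Up to constants, this is the guarantee of non-private gradient descent with step size $1/\Lambda$ [1]. Privacy only places an upper limit on the step size. Combining $H$ step sizes privately gives our main result.

**Theorem IV.5 (Main theorem).** There is an $\epsilon$-DP learner that, for every loss sequence and simultaneously for every comparator sequence, satisfies
$$\operatorname{Regret}(u)\le8\sqrt{T(1+P)}+C\,(1+P)\,\frac{d^4\log^{9/2}T}{\epsilon},$$
where $C$ is a universal constant.

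*Proof.* See Appendix E.

Three features of this bound are worth noting.

- The first term contains no factor of $d$, $1/\epsilon$ or $\log T$.
- The privacy term depends on the distance that the comparator travels. The comparator may move in every round.
- The guarantee is information-theoretic. The algorithm uses exact integrals, a maximization over $\mathcal Y_t$ and a net of size $T^{O(d)}$. We do not claim a running time polynomial in $d$.

### C. Lower Bound

**Theorem IV.6.** Let $\mathcal X$ be the unit ball and let $P\ge0$. For every $\epsilon$-DP learner, there are linear losses and a comparator sequence of path length at most $P$ with
$$\operatorname{Regret}(u)\ge c\min\Big\{T,\ \sqrt{T(1+P)}+\frac{(1+P)d}\epsilon\Big\},$$
where $c>0$ is universal. For $(\epsilon,\delta)$-DP learners with $\delta\le\epsilon$, the same bound holds with $d$ replaced by $1$.

*Proof.* See Appendix F.

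Hence, in every fixed dimension, the minimax dynamic regret on the ball is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{T(1+P)}+\frac{1+P}{\epsilon}\Big\}\Big),$$
both for pure DP and for approximate DP with $\delta\le\epsilon$.

### D. Dynamic Regret Without Ridges

The *plain variant* of Algorithm 1 sets $p=0$, omits Steps 1 and 5, and uses $g_t=\nabla f_t(y_t)$. By unrolling (3), each of its decisions is the solution of a convex program in at most $dT$ variables.

**Corollary IV.7.** The plain variant is $\epsilon$-DP. For every $\Lambda\ge2\kappa$, it satisfies
$$\operatorname{Regret}(u)\le5\Lambda(1+P)+\frac T{2\Lambda}+\frac{4\kappa T}\Lambda .\tag{6}$$
For linear losses $f_t(x)=\langle v_t,x\rangle$ with $\nabla f_t=v_t$, the last term can be dropped. In that case, there is an $\epsilon$-DP learner that does not know $P$ and satisfies
$$\operatorname{Regret}(u)\le8\sqrt{T(1+P)}+O\Big((1+P)\frac{d\log^{7/2}T}\epsilon\Big).$$

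*Proof.* See Appendix G.

For linear losses, this matches Theorem IV.6 in every parameter, up to logarithmic factors. For general convex losses, tuning (6) gives $\tilde O(\sqrt{T(1+P)d/\epsilon})$, which is preferable to Theorem IV.5 when $d$ is very large. The role of the ridges is to remove the last term of (6).

## V. Conclusions

We have shown that a private learner can follow a moving comparator at the optimal non-private rate, plus a cost of $\mathrm{poly}(d,\log T)/\epsilon$ for each unit of $1+P$. This gives the minimax dynamic regret, up to logarithmic factors, for convex losses in fixed dimension and for linear losses in all dimensions. For general convex losses, two questions remain open: the correct power of $d$, which lies between $1$ and $4$, and an implementation in time polynomial in $d$.

## Appendix

### A. Proof of Lemma IV.1

Shifting $\mathrm{Lap}_d(\lambda)$ by a vector $v$ multiplies its density by a factor between $e^{-\|v\|/\lambda}$ and $e^{\|v\|/\lambda}$. We use this fact in (b) and (c).

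**(a)** By strong convexity, the objective defining $\phi_\psi(q)$ is at least $\phi_\psi(q)+\frac\Lambda2\|x-X_\psi(q)\|^2$ at every $x\in\mathcal X$. Adding $\langle g,x\rangle$ and minimizing gives
$$\phi_\psi(q+g)\ge\phi_\psi(q)+\langle g,X_\psi(q)\rangle-\frac{\|g\|^2}{2\Lambda}.$$
Take $q=\vartheta+p$ and average over $p$.

**(b)** Let $r$ be the density of the law of $\vartheta+p$ with respect to the law of $q=\hat\theta+p$. Since $2\kappa\le\lambda$, we have $|r-1|\le e^{2\kappa/\lambda}-1\le\alpha$. The claim follows from the identity
$$\mu_\psi(\vartheta)-\mu_\psi(\hat\theta)=\mathbb E\big[(r(q)-1)\big(X_\psi(q)-\mu_\psi(\hat\theta)\big)\big].$$

**(c)** Let $a=\nabla\ell$. The minimizer in $\phi_{\psi\pm k\ell}(q)$ is $X_\psi(q\pm ka)$. Therefore
$$\phi_{\psi+k|\ell|}(q)\ge\phi_{\psi\pm k\ell}(q)\ge\phi_\psi(q)\pm k\,\ell\big(X_\psi(q\pm ka)\big).$$
Also $\phi_{\psi+k|\ell|}\ge\phi_\psi$, so we may take positive parts. Averaging the two signs gives
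$$\phi_{\psi+k|\ell|}(q)-\phi_\psi(q)\ge\frac k2\Big[\ell\big(X_\psi(q+ka)\big)_++\ell\big(X_\psi(q-ka)\big)_-\Big].$$
Set $q=\vartheta+p$ and $Z=\ell(X_\psi(\hat\theta+p))$. By (2), $\|\vartheta\pm ka-\hat\theta\|\le\lambda$. Hence the expectation of the right side is at least $\frac k{2e}\mathbb E|Z|$. Finally, $w_{\psi,\hat\theta}(a)=\mathbb E|Z-\mathbb EZ|\le2\,\mathbb E|Z|$ and $4e<11$.

**(d)** Let $q=\vartheta+p$, so that $\|q-\hat\theta\|\le\Lambda+\|p\|$. The value $\phi_{\psi^+}(q)$ is the minimum over $x,y\in\mathcal X$ of
$$\Big[\psi(y)+\langle q,y\rangle+\frac\Lambda2\|y\|^2\Big]+\Big[\langle q-\hat\theta,x-y\rangle+3\Lambda\|x-y\|+\frac\Lambda2\big(\|x\|^2-\|y\|^2\big)\Big].$$
The first bracket is at least $\phi_\psi(q)$. The second is at least $(\Lambda-\|p\|)\|x-y\|\ge-2(\|p\|-\Lambda)_+$. Using $s_+\le2\lambda e^{s/(2\lambda)}$, (1) and $\Lambda\ge2(d+H)\lambda$, we get
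$$2\,\mathbb E(\|p\|-\Lambda)_+\le4\lambda\,2^de^{-d-H}\le\frac{4\lambda}T\le\frac\Lambda T.\qquad\blacksquare$$

### B. Proof of Lemma IV.2

Let the transcript consist of the releases and padding vectors of both trees, the decisions on closing batches, and the released affine functions. The points $x_t$ are functions of the transcript, so it suffices to show that the transcript is private.

The transcript before round $t$ determines $\psi$, the reserves, $y_t$, $\mathcal Y_t$ and $w_t$. Given the transcript, therefore, $g_t$, $\ell_t$ and the level of round $t$ depend on the data only through $f_t$.

Fix a transcript and two neighbors that differ in round $t_0$. All inputs to the mechanisms agree, except those from round $t_0$. The hidden thresholds are independent, and each affects only one batch. After we integrate them out, the density of the transcript is a product with one factor for each tree release, each padding vector, each batch test and each draw from a set $\mathcal C$. Only the following factors can change.

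- In each tree, at most $H$ interval sums change, each by at most $2$ in norm. Each tree contributes a ratio of at most $e^{\epsilon_0}$.
- At most two batches change, and their sizes change by at most one in every round. The batch test is AboveThreshold. For two count sequences that differ by at most one in each entry, the probabilities of any given sequence of its answers have ratio at most $e^{\epsilon_0}$ [23, Theorem 3.23].
- For each of these batches, $\mathcal C$ is determined by the transcript, and every depth changes by at most one. Each weight and the normalizing constant change by a factor of at most $e^{\epsilon_0/2}$, so the ratio is at most $e^{\epsilon_0}$.

The total ratio is at most $e^{6\epsilon_0}=e^\epsilon$. $\blacksquare$

### C. Proof of Lemma IV.3

**Size of a reserve.** Let $a_1,\dots,a_N$ be the slopes currently in $\mathcal R_j$, in order of insertion. Put $V_i=\gamma^2I+\sum_{i'\le i}a_{i'}a_{i'}^\top$. When $a_i$ was inserted, $a_1,\dots,a_{i-1}$ were present. The matrix $V$ used at that time thus satisfied $V\succeq V_{i-1}$, and so $\|a_i\|_{V_{i-1}^{-1}}\ge1$. It follows that $\det V_i\ge2\det V_{i-1}$. Since $N\le T<2^H$ and $\|a_i\|\le1$,
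$$2^N\le(1+T/\gamma^2)^d<2^{5dH}.$$
Hence $N\le n-1$.

**Existence of a deep candidate.** Suppose that $\mathcal B_j$ closes with at least $32dk$ rounds. We show that $\mathcal C$ contains a function of depth at least $2k$.

Let $a_1,\dots,a_N$ be the slopes in $\mathcal R_j$ at the time of closing, and fix $s\in\mathcal B_j$. Nothing enters $\mathcal R_j$ while the batch is open. Therefore each $a_i$ survived Step 1 of round $s$, which means that $w_s(a_i)<2^{-j}/\rho$. We also have $\gamma\le2^{-j}/\rho$, because $\rho\le T<2^H$.

With $v=V^{-1}h_s$, we can write $h_s=\gamma^2v+\sum_i\langle a_i,v\rangle a_i$. Since $w_s$ is a seminorm bounded by $\|\cdot\|$, the Cauchy–Schwarz inequality gives
$$2^{-j}<w_s(h_s)\le\frac{2^{-j}}\rho\Big(\gamma\|v\|+\sum_{i=1}^N|\langle a_i,v\rangle|\Big)\le\frac{2^{-j}\sqrt n}\rho\,\|h_s\|_{V^{-1}}.$$
Thus $\|h_s\|_{V^{-1}}\ge\rho/\sqrt n\ge4\sqrt d$ for every $s\in\mathcal B_j$.

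For $\xi$ uniform on $\{\pm1\}^d$ and any vector $b$, we have $\mathbb E\langle\xi,b\rangle^4\le3\|b\|^4$. The Paley–Zygmund inequality then gives $\Pr[|\langle\xi,b\rangle|\ge\|b\|/2]\ge3/16$. By averaging, there are a sign vector $\xi$, a set $J\subseteq\mathcal B_j$ with $|J|\ge6dk$, and signs $\sigma_s$ such that
$$\langle\xi,V^{-1/2}\sigma_sh_s\rangle\ge2\sqrt d\qquad\text{for all }s\in J.\tag{7}$$

Regard the functions $\sigma_s\ell_s$, $s\in J$, as points of $\mathbb R^{d+1}$, counted with multiplicity. By the centerpoint theorem [24, Section 1.4], there is a point $\ell^\circ$ in their convex hull such that every closed half-space containing $\ell^\circ$ contains at least $|J|/(d+2)\ge2k$ of them.

Fix $x\in\mathcal X$. If $\ell^\circ(x)\ge0$, apply this property to the half-space $\{\ell:\ell(x)\ge\ell^\circ(x)\}$. Otherwise, apply it to $\{\ell:\ell(x)\le\ell^\circ(x)\}$. In both cases, at least $2k$ rounds $s\in J$ satisfy $|\ell_s(x)|\ge|\ell^\circ(x)|$.

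Since $\ell^\circ$ lies in the convex hull, we have $\|\nabla\ell^\circ\|\le1$ and $|\ell^\circ(0)|\le1$, and (7) gives $\|\nabla\ell^\circ\|_{V^{-1}}\ge2$. Choose $\ell\in\mathcal N$ whose slope and value at $0$ are each within $\gamma$ of those of $\ell^\circ$. Then $|\ell-\ell^\circ|\le2\gamma$ on $\mathcal X$, so $\operatorname{depth}(\ell)\ge2k$. Moreover, $V\succeq\gamma^2I$ implies $\|\nabla\ell\|_{V^{-1}}\ge2-1=1$. Hence $\ell\in\mathcal C$.

**The event $\mathcal G$.** By (5), property (i) fails with probability at most $(T+1)T^{-4}$.

The batch tests use at most $2HT$ scalar Laplace variables. Each exceeds $k$ in absolute value with probability at most $e^{-k\epsilon_0/4}\le e^{-3.5H}\le T^{-5}$. Suppose that none does. Then a batch that closes has at least $34dk-2k\ge32dk$ rounds, and a batch that stays open has fewer than $34dk+2k\le36dk$ rounds. Sizes grow by at most one per round, so (ii) holds.

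Conditional on the past, a batch that closes with at least $32dk$ rounds releases a function of depth below $k$ with probability at most
$$|\mathcal N|\,e^{-\epsilon_0k/2}\le e^{-3dH}\le T^{-4}.$$
At most $HT$ batches close. The total failure probability is at most
$$(T+1)T^{-4}+2HT^{-4}+HT^{-3}\le3T^{-2}.\qquad\blacksquare$$

### D. Proof of Lemma IV.4

If $\Lambda\ge T$, the bound exceeds $2T$ and there is nothing to prove. Assume that $\Lambda<T$. Then $T\ge\rho$ by (2), so Lemma IV.3 applies.

**Step 1: Fixing the noise.** Condition on all randomness outside the second tree. This fixes every $\mu_t$ and $\theta_t$, because the losses are oblivious and $x_t$ is not used in any update. Each error $\tilde\theta_t-\theta_t$ still has law $\nu$.

For $z\in\mathbb R^d$, define the virtual state and the virtual decision
$$\vartheta_t=\theta_t+z,\qquad x_t^z=\mu_t(\vartheta_{t-1}).$$
By linearity of expectation,
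$$\operatorname{Regret}(u)=\mathbb E\sum_{t=1}^T\big(f_t(x_t^z)-f_t(u_t)\big),$$
where a single independent $z\sim\nu$ is used in all rounds.

The outcomes on which $\mathcal G$ fails or $\|z\|>\kappa$ contribute at most $2T\cdot4T^{-2}\le4$. From now on, fix an outcome in $\mathcal G$ and a vector $z$ with $\|z\|\le\kappa$. Then $\|\vartheta_t-\hat\theta_t\|\le2\kappa$ for all $t$, and hence $x_t^z\in\mathcal Y_t$. The rest of the proof is deterministic.

**Step 2: One round.** By the choice of $y_t'$,
$$f_t(x_t^z)\le A_t(x_t^z)+(f_t-A_t)(y_t')=M_t(x_t^z)-\ell_t(x_t^z)+2\ell_t(y_t').$$
The last two terms sum to
$$\ell_t(y_t)-\langle h_t,x_t^z-y_t\rangle+2\langle h_t,y_t'-y_t\rangle .$$
This is at most $3\alpha w_t(h_t)$, by (4) and Lemma IV.1(b). Applying the lower bound in (4) at $u_t$, we obtain
$$f_t(x_t^z)-f_t(u_t)\le\langle g_t,x_t^z-u_t\rangle+3\alpha w_t(h_t)-|\ell_t(u_t)|.\tag{8}$$

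**Step 3: The potential.** Set $u_{T+1}=u_T$. We follow the quantity
$$\Delta=\psi(u)+\langle\vartheta,u\rangle-\Phi_\psi(\vartheta),$$
where $(\vartheta,u)=(\vartheta_{t-1},u_t)$ at the start of round $t$.

Initially $\psi=0$ and $\phi_0(q)\ge-\|q\|$, so $\Delta\le2\kappa+d\lambda\le3\Lambda/2$. At all times $\Delta\ge-\Lambda/2$, as we see by taking $x=u$ in the definition of $\phi_\psi$ and using $\mathbb Ep=0$. During round $t$, the quantity changes in three ways.

- Committing $\ell$ from level $j$ increases $\Delta$ by at most $k|\ell(u_t)|-k2^{-j}/(11\rho)$, by Lemma IV.1(c).
- Replacing $\vartheta_{t-1}$ by $\vartheta_t$ increases $\Delta$ by at most $\langle g_t,u_t-x_t^z\rangle+1/(2\Lambda)$, by Lemma IV.1(a).
- Replacing $(\psi,u_t)$ by $(\psi^+,u_{t+1})$ increases $\Delta$ by at most $4\Lambda\|u_{t+1}-u_t\|+\Lambda/T$.

For the last claim, take $y=u_t$ in (3) to get
$$\psi^+(u_{t+1})+\langle\vartheta_t,u_{t+1}\rangle\le\psi(u_t)+\langle\vartheta_t,u_t\rangle+(3\Lambda+2\kappa)\|u_{t+1}-u_t\|,$$
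and apply Lemma IV.1(d).

Let $\mathcal K$ be the collection of triples $(\ell,j,t)$ such that $\ell$ is committed from level $j$ in round $t$. Summing the changes of $\Delta$ and using (8) gives
$$\sum_{t=1}^T\big(f_t(x_t^z)-f_t(u_t)\big)\le3\Lambda+4\Lambda P+\frac T{2\Lambda}+\mathrm{(I)}+\mathrm{(II)},\tag{9}$$
where
$$\mathrm{(I)}=3\alpha\sum_{t=1}^Tw_t(h_t)-\sum_{(\ell,j,t)\in\mathcal K}\frac{k2^{-j}}{11\rho},\qquad \mathrm{(II)}=\sum_{(\ell,j,t)\in\mathcal K}k|\ell(u_t)|-\sum_{s=1}^T|\ell_s(u_s)|.$$

**Step 4: The cost of the noise.** A round that joins no batch has $w_t(h_t)\le2^{-H}$. Such rounds contribute at most $3\alpha\le1$ to (I) in total. By Lemma IV.3(ii), a batch at level $j$ contributes at most
$$3\alpha\cdot2^{1-j}\cdot36dk=\frac{216}{2500}\cdot\frac{k2^{-j}}\rho\le\frac{k2^{-j}}{11\rho}.$$
If its ridge is committed, this contribution is cancelled by the corresponding negative term. At the end of the game, every other batch is either open or has its ridge in the reserve. There are at most $n$ such batches per level. By (2) and $H\ge2$,
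$$\mathrm{(I)}\le1+nk\le1+\Lambda/2 .$$

**Step 5: The cost of the delay.** Let $(\ell,j,t)\in\mathcal K$. We apply Lemma IV.3(iii) at the point $u_t$. The batch of $\ell$ contains $k$ rounds $s<t$, which we call its witnesses, such that
$$|\ell(u_t)|\le|\ell_s(u_t)|+2\gamma\le|\ell_s(u_s)|+2\gamma+\sum_{i=s}^{t-1}\|u_{i+1}-u_i\|.$$
Sum this inequality over all witnesses of all committed ridges. Batches are disjoint and each releases at most one ridge, so every round is a witness at most once.

The increment $\|u_{i+1}-u_i\|$ is charged only to witnesses with $s\le i<t$. At the end of round $i$, the batch of such a witness is either open or has its ridge in a reserve. There are at most $Hn$ such batches, and each has $k$ witnesses. By (2),
$$\mathrm{(II)}\le2\gamma T+kHnP\le1+\Lambda P .$$

Substituting Steps 4 and 5 into (9), and adding the contribution from Step 1, we find
$$\operatorname{Regret}(u)\le\frac72\Lambda+6+5\Lambda P+\frac T{2\Lambda}\le5\Lambda(1+P)+\frac T{2\Lambda}.\qquad\blacksquare$$

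### E. Proof of Theorem IV.5

We use a geometric grid of step sizes, as in [2], and combine them by private exponential weights, as in [7].

Run $H$ independent copies of Algorithm 1, each with privacy parameter $\epsilon/(2H)$. With this parameter,
$$\Lambda_0=O\big(d^3(d+H)H^{7/2}/\epsilon\big)=O\big(d^4H^{9/2}/\epsilon\big).$$
Copy $i\in[H]$ uses $\Lambda_i=\max\{\Lambda_0,2^{-i}\sqrt T\}$ and proposes $x_t^{(i)}$.

Define $c_t\in[0,2]^H$ by $c_t(i)=f_t(x_t^{(i)})-\min_{\mathcal X}f_t$. Give $c_t/(2\sqrt H)$ to a further tree in dimension $H$, with $\epsilon/2$ in place of $\epsilon_0$, and multiply its outputs by $2\sqrt H$. This yields estimates $\hat C_t$ of $\sum_{s\le t}c_s$ whose errors have a common law $\nu'$. By (1), $\mathbb E_{z\sim\nu'}\|z\|\le8H^{7/2}/\epsilon$.

With $\eta=T^{-1/2}$, the learner publishes the average of the proposals under weights proportional to $2^{-i}\exp(-\eta\hat C_{t-1}(i))$.

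**Privacy.** The proposals are jointly $(\epsilon/2)$-DP, by Lemma IV.2 and composition. Given the proposals, $c_t$ depends only on $f_t$, so the further tree is $(\epsilon/2)$-DP. Hence the learner is $\epsilon$-DP.

**Regret.** The proposals do not depend on the noise of the further tree. As in Step 1 of Appendix D, we may therefore replace all its errors by a single $z\sim\nu'$. The weights are then those of the exponential weights algorithm with prior $\pi_i\propto2^{-i}e^{-\eta z_i}$, and $\ln(1/\pi_i)\le i\ln2+2\eta\|z\|$.

For losses in $[0,2]$, exponential weights has regret at most $\eta^{-1}\ln(1/\pi_i)+\eta T/2$ against expert $i$ [25, Chapter 2]. By convexity of $f_t$, the learner's expected loss exceeds that of copy $i$ by at most
$$\big(i\ln2+\tfrac12\big)\sqrt T+16H^{7/2}/\epsilon .\tag{10}$$

Let $i$ be the least positive integer with $4^i\ge1+P$. Since $1+P\le2T\le4^H$, we have $i\le H$. Also $\sqrt{1+P}\le2^i\le2\sqrt{1+P}$, which implies $i\ln2\le\sqrt{1+P}$. By Lemma IV.4, copy $i$ has regret at most
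$$5\Lambda_0(1+P)+5\sqrt{T(1+P)}+\sqrt{T(1+P)} .$$
Adding (10) proves the theorem. $\blacksquare$

### F. Proof of Theorem IV.6

Let $S=\min\{T,\lfloor P/2\rfloor+1\}$, so that $S\ge\min\{T,1+P\}/3$. We use $S$ consecutive blocks of a common length $m\le T/S$, followed by zero losses. The comparator changes only between consecutive blocks, so its path length is at most $2(S-1)\le P$. It suffices to bound the regret averaged over random losses, since some realization then attains the bound.

**The non-private term.** This part is standard [2]. Take $m=\lfloor T/S\rfloor$ and $f_t(x)=\sigma_t\langle e_1,x\rangle$, with independent uniform signs $\sigma_t$. The learner has expected loss zero. By Khintchine's inequality, the better of $\pm e_1$ on a block has expected loss at most $-\sqrt{m/2}$. The expected regret is thus at least $S\sqrt{m/2}\ge\sqrt{ST}/2$.

**The privacy term.** Take $m=\min\{\lfloor T/S\rfloor,\lceil d/(8\epsilon)\rceil\}$. For each block, draw an independent uniform $v\in\{\pm d^{-1/2}\}^d$. Throughout the block, use the loss $-\langle v,x\rangle$ and the comparator $v$.

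Fix a block, condition on the losses of the other blocks, and let $\bar x$ be the learner's average decision on this block. Only the first $m-1$ losses of the block can affect $\bar x$. Let $\bar x_0$ be the corresponding average when these losses are replaced by zero. It is independent of $v$. Group privacy and Hoeffding's lemma give
$$\mathbb Ee^{(d/2)\langle v,\bar x\rangle}\le e^{(m-1)\epsilon}\,\mathbb Ee^{(d/2)\langle v,\bar x_0\rangle}\le e^{d/8}e^{d/8}.$$
By Jensen's inequality, $\mathbb E\langle v,\bar x\rangle\le1/2$. Each block therefore contributes at least $m/2$, and the expected regret is at least $\min\{T/4,Sd/(16\epsilon)\}$. The larger of this bound and the previous one proves the first claim.

**Approximate privacy.** Use $v$ uniform on $\{\pm e_1\}$ and $m=\min\{\lfloor T/S\rfloor,\lceil1/(8\epsilon)\rceil\}$. Changing one loss changes the law of $\bar x$ by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. Its laws under $v=e_1$ and $v=-e_1$ are therefore within $3(m-1)\epsilon\le3/8$. This gives $\mathbb E\langle v,\bar x\rangle\le3/8$, and we conclude as before. $\blacksquare$

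### G. Proof of Corollary IV.7

Privacy follows from Appendix B, with only the tree factors present.

When $p=0$ and $\Lambda\ge2\kappa$, the proofs of Lemma IV.1(a) and (d) still apply, and the second bracket in the proof of (d) is nonnegative. Let $\mathcal G$ be the event that $\|\hat\theta_t-\theta_t\|\le\kappa$ for all $t$. By (5), Step 1 of Appendix D remains valid. Step 3, with no committed ridges, gives
$$\sum_{t=1}^T\langle g_t,x_t^z-u_t\rangle\le3\Lambda+4\Lambda P+\frac T{2\Lambda}.$$
Since $f_t\ge A_t$ and $g_t=\nabla A_t$,
$$f_t(x_t^z)-f_t(u_t)\le\langle g_t,x_t^z-u_t\rangle+(f_t-A_t)(x_t^z).$$
The last term is at most $2\|x_t^z-y_t\|\le4\kappa/\Lambda$, because $X_\psi$ is $(1/\Lambda)$-Lipschitz. Summing over $t$ and adding the contribution $4$ of the exceptional outcomes proves (6).

For linear losses, $f_t=A_t$, so the last term vanishes. Appendix E then applies with $\Lambda_0$ replaced by $2\kappa$. At privacy parameter $\epsilon/(2H)$, we have $2\kappa=O(dH^3/\epsilon)$. Together with (10), this gives the final claim. $\blacksquare$
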